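\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\defterm#1{\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ber}{\mathrm{Ber}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}

\title{Computing Expected Motif Counts for Exponential Random Graph Models at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting an exponential random graph model requires its expected motif counts. We show that in the standard dense scaling, for any fixed motifs and any bounded weights of either sign, these counts and the normalizing constant can be approximated within a factor $1\pm\varepsilon$ in quasi-polynomial time. The model can be sampled within total variation distance $\varepsilon$ in the same time. There is no condition on temperature, criticality or symmetry breaking. For inverse polynomial $\varepsilon$ the time is polynomial whenever the limiting optimizers are block models, which includes ferromagnetic models at their critical points.
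\end{abstract}

\section{Introduction and Problem Definition}

We identify an undirected graph on the nodes $[n]=\{1,\dots,n\}$ with its adjacency matrix $A$, which has one \defterm{link variable} $A_e\in\{0,1\}$ for each pair $e$ of distinct nodes. An \defterm{exponential random graph model} (ERGM) is a distribution
\begin{equation}\label{eq:ergm}
\pi(A)=\frac{e^{H(A)}}{\Xi},\qquad \Xi=\sum_A e^{H(A)},
\end{equation}
where $H$ is a linear combination of motif counts $\phi_\mu$. It is exchangeable, and it has maximum entropy among the distributions with the same \defterm{expected motif counts} $\E_\pi[\phi_\mu]$.

{\em Given the weights of the motifs, our task is to compute the expected motif counts and the normalizing constant $\Xi$, and to draw a sample from $\pi$.} \citet{schulte} showed that expected counts are easy to obtain for a model that comes with a latent variable, provided that this variable can be sampled and makes the links independent. An ERGM comes with no such variable. We construct a substitute, and obtain a quasi-polynomial time algorithm for every dense ERGM. The argument has three steps.

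\begin{enumerate}
\item Give each node a latent vector that lists its degrees, with noise, into a bounded number of node classes. Given these vectors, the ERGM is a stable perturbation of a model with independent links.
\item A stable perturbation can be sampled. The logarithm of its total weight is very close to a low-degree polynomial in the latent vectors.
\item By exchangeability this polynomial can be taken symmetric, so it depends on only a few power sums. Dynamic programming over the power sums then adds up all phases of the model, however they are arranged.
\end{enumerate}

Two uses of motif counts lead to this task. (1) The likelihood equations of an ERGM equate expected and observed counts. (2) Testing a motif against a null model that controls for other motifs requires samples from an ERGM. Both are done in practice with Markov chains~\cite{snijders}. For \defterm{ferromagnetic} models, in which all subgraphs other than the edge have nonnegative weight, \citet{bbs} proved that Glauber dynamics mixes rapidly at high temperature and exponentially slowly at low temperature. The work closest to ours is that of \citet{bnn}, who sample non-critical ferromagnetic models at low temperature from a well-chosen start. For general weights, \citet{cd} determined $\log\Xi$ up to $o(n^2)$, \citet{cdembo} reduced the error to $O(n^{2-c})$, and \citet{eg} showed that ERGMs are close in transport distance to mixtures of block models. These results allow a multiplicative error in $\Xi$ that is exponential in a power of $n$, and they give no sample that is accurate in total variation. We know of no earlier algorithm for general weights with running time $\exp(n^{o(1)})$. The hardness results of \citet{bde} use weights outside the bounded dense scaling.

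Several of our tools are adapted from elsewhere: auxiliary Gaussian variables for the strong directions of an interaction~\cite{klr}, partitions induced by a few sampled nodes~\cite{ggr}, moment equations of Kirkwood--Salsburg type~\cite{ruelle}, polynomial approximation of log-partition functions~\cite{barvinok}, enumeration by power sums~\cite{dp}, correction for overcounting~\cite{klm}, and Chatterjee's concentration argument~\cite{chatterjee}. Lemma~\ref{lem:trap} is in the spirit of the drift arguments in~\cite{bbs,bnn}.

\section{Motifs and Exponential Graph Distributions}

A \defterm{motif} of arity $k$ is a graph on $[k]$ with adjacency matrix $\mu$. Its \defterm{count} is
\[
\phi_\mu(A)=\sum_{v_1,\dots,v_k\ \text{distinct}}\ \prod_{i<j}A_{v_iv_j}^{\mu[i,j]}\,(1-A_{v_iv_j})^{1-\mu[i,j]} .
\]
This is the product formula of~\cite{schulte}, restricted to distinct nodes and unordered pairs. The restriction makes $\phi_\mu$ multilinear. Under independent links, the expectation of a multilinear polynomial is its value at the expected adjacency matrix.

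Fix $k\ge3$ and $R>0$. We consider the models~\eqref{eq:ergm} with
\begin{equation}\label{eq:H}
H(A)=n^{2-k}\sum_{\mu}\beta_\mu\phi_\mu(A)=n^{2-k}\sum_{v_1,\dots,v_k\ \text{distinct}}L\big((A_{v_iv_j})_{i<j}\big),\qquad |\beta_\mu|\le R .
\end{equation}
Here $\mu$ ranges over the motifs of arity $k$, and $L$ is the multilinear polynomial with $L(\mu)=\beta_\mu$. The weights may depend on $n$. Smaller motifs and non-induced counts can be rewritten in this form. So can $n^2$ times any fixed polynomial in homomorphism densities, with weights that converge as $n\to\infty$. In particular~\eqref{eq:H} contains the subgraph-density models of~\cite{bbs,bnn,cd}.

\section{Expected Motif Counts for Exponential Models}

\begin{theorem}\label{thm:main}
For all $k$ and $R$ there are a constant $C$ and a randomized algorithm that, given $n$, rational weights $|\beta_\mu|\le R$ and $0<\varepsilon<1/2$, runs in time $\exp\big(C\log^C(n/\varepsilon)\big)$ and returns
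\begin{enumerate}
\item a graph whose distribution is within total variation distance $\varepsilon$ of $\pi$;
\item a number that is within a factor $1\pm\varepsilon$ of $\Xi$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Within a time bound of the same form, and with probability at least $3/4$, one can compute the expected count of any fixed motif within a factor $1\pm\varepsilon$. One can also find weights that maximize the log-likelihood of an observed graph over the box $|\beta_\mu|\le R$, up to an additive error $\varepsilon$.
\end{corollary}

For the first claim, each link has conditional probability bounded away from $0$ and $1$ given the other links. So a constant fraction of all tuples match the motif in expectation, and averaging over samples gives a small relative error. For the second, the log-likelihood is $O(n^2)$-Lipschitz in the weights, so it is enough to estimate it on a grid of $(n/\varepsilon)^{O(1)}$ points, taking medians of repeated estimates.

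\paragraph{Example} In the edge--triangle model with a sufficiently negative triangle weight, typical graphs are not close to any Erd\H{o}s--R\'enyi graph~\cite{cd}. Theorem~\ref{thm:main} applies at every weight, and the algorithm need not be told what structure replaces the uniform one.

\section{Mixture Representations}\label{sec:mix}

We now state the two propositions behind Theorem~\ref{thm:main}. We write $\|\cdot\|$ for the maximum norm and its induced operator norm, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. The logistic function is $\sigma(y)=1/(1+e^{-y})$, with inverse $\logit$.

\paragraph{Stable Components} Let $E$ be a set of node pairs, let $B\in(0,1)^E$, and let $\Ber_B$ be the law of independent links with means $B$. We use the centered variables $x=A-B$ and the monomials $x^S=\prod_{e\in S}x_e$. For pairs $e\ne f$ put $\omega_{ef}=1/(3n)$ if they share a node and $\omega_{ef}=1/(3n^2)$ otherwise. With $\omega_{ee}=0$ we have $\sum_f\omega_{ef}\le1$. A multilinear polynomial $U(x)=\sum_{S\ne\emptyset}U_Sx^S$ is \defterm{$K$-regular} if its degree is at most $K$ and
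\[
\sum_{S\ni e,f}|U_S|\le K\omega_{ef}\qquad\text{for all }e\ne f .
\]
Let $m=\nabla U$, $b=m(0)$ and $M=\nabla^2U(0)$. Let $m_e^{(j)}$ be the homogeneous part of degree $j$ of $m_e$, and put $\dev(x)=\max_e\sum_{j\ge1}|m_e^{(j)}(x)|$. A $K$-regular polynomial is \defterm{$\eta$-stable} if $M\preceq2I$ and $\|b\|\le\eta^4$. Define
\[
\Omega=\{A:\dev(A-B)\le\eta^3\},\qquad \Psi=\log\sum_{A\in\Omega}\Ber_B(A)\,e^{U(A-B)} .
\]
The \defterm{component} $\nu$ is the distribution on $\Omega$ proportional to these summands. Note that $\Omega$ does not depend on $b$.

\begin{proposition}\label{prop:well}
For every $K\ge2$ there is $\eta_0>0$ such that the following holds for large $n$. Let $n^{-1/(100K)}\le\eta\le\eta_0$, let $J$ be an integer with $K\le J\le n^{1/4}$, and let $U$ be $K$-regular and $\eta$-stable.
\begin{enumerate}
\item[(a)] $\Psi$ can be computed within $n^3\eta^J$ in time $n^{O(J)}$.
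\item[(b)] As a function of $b$ alone, $\Psi$ is within $n^3\eta^J$ of a polynomial of degree at most $J$ on the whole cube $\|b\|\le\eta^4$.
\item[(c)] $\nu$ can be sampled within total variation distance $n^5\eta^J$ in time $n^{O(J)}$.
\end{enumerate}
\end{proposition}

\paragraph{The Latent Variable} Fix positive integers $\ell,\Lambda,T$ and $1/\delta$. Given a graph $A$, we draw a latent value $\z$ as follows.
\begin{enumerate}
\item Choose $\ell$ distinct \defterm{anchors} uniformly at random, and record all link variables that meet an anchor. The set $V'$ of the other nodes splits into $q=2^\ell$ \defterm{classes} according to adjacency to the anchors. Let $W(v)$ be the class of $v$, and let $E$ be the set of pairs in $V'$.
\item For each $v\in V'$ and each class $W$ record $Z_{v,W}=A_v(W)+\xi_{v,W}$, where $A_v(W)=\sum_{w\in W\setminus\{v\}}A_{vw}$. The noise terms are independent integers with $\Pr(\xi=j)\propto\exp(-\Lambda j^2/2n)$.
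\item Record a uniformly random symmetric $T\times T$ table with entries in $\{\delta,2\delta,\dots,1-\delta\}$.
\end{enumerate}
The \defterm{type} of $v$ consists of its class and the vector $(\lfloor Z_{v,W}/(\delta n)\rfloor)_W$. Suppose that all $Z_{v,W}$ lie in $[-n,2n]$ and that at most $T$ types occur. Number these types in lexicographic order, and let $B_{uv}$ be the table entry for the types of $u$ and $v$. For graphs $A$ that agree with the recorded links, the joint probability of $(A,\z)$ is an explicit constant times $\Xi^{-1}$ times
\begin{equation}\label{eq:joint}
\exp\Big(H(A)-\frac{\Lambda}{2n}\sum_{v,W}\big(Z_{v,W}-A_v(W)\big)^2\Big)=e^{U_\emptyset}\,\Ber_B(A)\,e^{U(A-B)} .
\end{equation}
This identity defines a number $U_\emptyset$ and a multilinear polynomial $U$ on $E$ without constant term. Let $\bar B$ be $B$ extended by the recorded links. Using
\begin{equation}\label{eq:square}
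x_e^2=(1-2B_e)x_e+B_e(1-B_e),
\end{equation}
we find, for $y\in\mathbb R^E$,
\begin{align}
b_{uv}={}&\partial_{uv}H(\bar B)-\logit B_{uv}-\tfrac{\Lambda}{n}(1-2B_{uv})\notag\\
&+\tfrac{\Lambda}{n}\big(Z_{u,W(v)}-B_u(W(v))+Z_{v,W(u)}-B_v(W(u))\big),\label{eq:b}\\
y^\top My={}&y^\top\nabla^2H(\bar B)\,y-\tfrac{\Lambda}{n}\textstyle\sum_{v,W}y_v(W)^2+\tfrac{2\Lambda}{n}|y|^2.\label{eq:M}
\end{align}
For fixed types, $U_\emptyset$ is quadratic in $Z$, $b$ is affine in $Z$, and the other coefficients of $U$ do not depend on $Z$. Two pairs lie in $O(n^{k-3})$ common tuples if they share a node, and in $O(n^{k-4})$ otherwise. Hence $U$ is $K$-regular for some $K=K(k,R,\Lambda)$.

We call $\z$ \defterm{admissible} if $B$ is defined, $M\preceq2I$, and $\|b\|\le\eta^4/2$ after each $Z_{v,W}$ is rounded down to a multiple of $\delta n$. Admissibility depends on $Z$ only through the types. If $4\Lambda\delta\le\eta^4$, it implies that $U$ is $\eta$-stable. Let $p(A)$ be the probability, given $A$, that $\z$ is admissible and $A$ lies in its set $\Omega$.

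\begin{proposition}\label{prop:cover}
There are $\ell$, $\Lambda$ and $0<c_0\le1/(4\Lambda)$, depending only on $k$ and $R$, such that the following holds for large $n$. Let $\eta$ be as in Proposition~\ref{prop:well}, let $c_0\eta^4/2\le\delta\le c_0\eta^4$, and let $T=q(4/\delta)^q$. Then $p(A)\ge p_0:=\delta^{T^2}/4$ with $\pi$-probability at least $1-\exp(-n^{2/3})$.
\end{proposition}

Thus $\pi$, reweighted by the factor $p(A)$, is a mixture of stable components. The factor can be estimated by simulation and removed by rejection.

\section{Quasi-Polynomial vs.\ Polynomial Time}

A \defterm{graphon} is a symmetric measurable function $X:[0,1]^2\to[0,1]$. It is a \defterm{block model} if there is a finite partition of $[0,1]$ such that $X$ is constant almost everywhere on each product of two parts. Its \defterm{free energy} is
\[
\int_{[0,1]^k}L\big((X(t_i,t_j))_{i<j}\big)\,dt-\frac12\int_{[0,1]^2}\big(X\log X+(1-X)\log(1-X)\big).
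\]
The maximizers of the free energy form a compact set in the cut distance. The probability that a sample from $\pi$ is farther than a fixed distance from this set is $e^{-\Omega(n^2)}$ \cite[Theorem~3.2]{cd}. A change of $o(n^2)$ in $H$ does not affect this statement.

\begin{theorem}\label{thm:poly}
Suppose that the weights converge as $n\to\infty$, and that every maximizer of the limiting free energy is a block model. Then for every fixed $\gamma>0$, both tasks of Theorem~\ref{thm:main} can be carried out with $\varepsilon=n^{-\gamma}$ in time polynomial in $n$. The same holds for the approximation of expected motif counts.
\end{theorem}

The maximizers need not be unique, isolated or non-degenerate. In a ferromagnetic model they are all constant \cite[Theorem~4.1]{cd}, so the theorem covers every such model, including the critical ones. Block model optimizers have been studied extensively for the related problem with hard constraints on motif densities~\cite{krrs,arw}. We do not prove that the hypothesis of Theorem~\ref{thm:poly} always holds.

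\section{Conclusion}

Expected motif counts, normalizing constants and samples of every dense ERGM can be obtained in quasi-polynomial time. Slow mixing of local Markov chains is therefore not a sign of exponential complexity. The reason is that the phases of an exchangeable model can be enumerated through a few symmetric statistics of latent node features. The constants in our bounds are very large, so the algorithm is not a practical replacement for Markov chains. Sparse scalings, in which the weights grow with $n$, are not covered.

In the proofs below, a probability is \defterm{negligible} if it is at most $\exp(-n^{2/3})$. We suppress routine rounding of real numbers. The admissibility test has a constant factor of slack, so fixed rational approximations to $\logit B$ can be used in it.

\section*{Proof of Proposition~\ref{prop:well}.}

Constants in this section depend only on $K$. We take $\eta_0$ small and $n$ large, and put $r=\eta^3$. Let
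\[
\psi_e(y)=\sigma(\logit B_e+y)-B_e ,
\]
and let $D$ be the diagonal matrix with entries $D_e=\psi_e'(0)\le1/4$. Since $|\sigma|\le1$ on the strip $|\mathrm{Im}\,y|\le\pi/2$, all Taylor coefficients of $\psi_e$ have modulus at most $1$. Let $\bar\nu\propto\Ber_B\,e^U$ be the unrestricted distribution. Under $\bar\nu$, the conditional mean of $x_e$ given the other links is $\psi_e(m_e(x))$. Regularity gives, for $x,x'\in[-1,1]^E$,
\begin{equation}\label{eq:lip}
\sum_{j\ge1}\big|m_e^{(j)}(x)-m_e^{(j)}(x')\big|\le K\sum_f\omega_{ef}|x_f-x'_f| .
\end{equation}

\begin{lemma}\label{lem:lin}
If $U$ is $K$-regular and $M\preceq3I$, then $\|e^{t(DM-I)}\|\le Ce^{-t/8}$ for $t\ge0$. The matrix $G=(I-DM)^{-1}$ satisfies $\|G\|\le C$, and $|G_{ef}|\le C/n$ for $e\ne f$.
\end{lemma}

\begin{proof}
Let $y'=(DM-I)y$ with $\|y(0)\|\le1$, and write $y=e^{-t}y(0)+D^{1/2}z$. Then $z(0)=0$ and $z'=(\tilde M-I)z+g$, where $\tilde M=D^{1/2}MD^{1/2}\preceq\frac34I$ and $\|g\|\le Ke^{-t}$. Put $\rho=|z|/n$ and $\rho_v=|z_v|/\sqrt n$, where $z_v$ is the restriction of $z$ to the pairs containing $v$. In the sense of upper right derivatives,
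\begin{align*}
\rho'&\le-\rho/4+Ke^{-t},\\
\rho_v'&\le-\rho_v/4+3K\rho+Ke^{-t},\\
|z_{vw}|'&\le-|z_{vw}|+K(\rho_v+\rho_w+\rho)+Ke^{-t}.
\end{align*}
For the second line, the principal submatrix of $\tilde M$ on the pairs containing $v$ is also $\preceq\frac34I$. The other pairs contribute at most $K(\rho_w+\rho)$ to $(\tilde Mz)_{vw}$, and $\frac1n\sum_w\rho_w^2=2\rho^2$. Solving the three inequalities in turn gives $\|z\|\le Ce^{-t/8}$. Integrating over $t$ bounds $\|G\|$, and $G=I+GDM$ bounds the off-diagonal entries.
\end{proof}

For $s\in[0,1]$ let $\bar\nu_s\propto\Ber_B\,e^{sU}$, and let $\nu_s$ be $\bar\nu_s$ conditioned on $\Omega$. The function $\dev$ and the set $\Omega$ remain those of $U$. Put $\Omega^\circ=\{A:\dev(A-B)\le r/2\}$.

\begin{lemma}\label{lem:trap}
If $U$ is $\eta$-stable, then $1-\Ber_B(\Omega)$ and $\nu_s(\Omega\setminus\Omega^\circ)$ are negligible.
\end{lemma}

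\begin{proof}
Under any law with independent links, $\E\,m_e^{(j)}(x)=m_e^{(j)}(\E x)$. Since $\sum_f\omega_{ef}^2\le1/n$, McDiarmid's inequality bounds the probability of a deviation $\kappa$ from this mean by $2e^{-c\kappa^2n}$. This gives the first claim.

Fix $A\in\Omega$ and put $x_0=A-B$. Let $x(t)$ solve $x'=-x+\psi(sm(x))$ with $x(0)=x_0$. Then $B+x(t)\in[0,1]^E$. Put $y=x-e^{-t}x_0$. We have $\|m(e^{-t}x_0)\|\le\eta^4+re^{-t}$, and $\|\nabla^2U(z)-M\|\le K\|z\|$ on $[-1,1]^E$. Therefore
\[
y'=(sDM-I)y+g,\qquad\|g\|\le C\big(\eta^4+re^{-t}+e^{-t}\|y\|+\|y\|^2\big).
\]
By Lemma~\ref{lem:lin}, $\|y(t)\|\le Y(t):=C\int_0^te^{-(t-t')/8}\|g(t')\|\,dt'$, and
\[
Y'\le\big(-\tfrac18+C'e^{-t}+C'Y\big)Y+C'(\eta^4+re^{-t}).
\]
As long as $C'Y\le1/16$, Gronwall's inequality gives $Y=O(\eta^4+re^{-t/16})$. For small $\eta_0$ this bound therefore holds for all $t$. By~\eqref{eq:lip}, $\dev(x(t))\le re^{-t}+K\|y(t)\|$. So there is a constant time $t_*$ with $\dev(x(t_*))\le r/4$.

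Now run Glauber dynamics $A(t)$ for $\bar\nu_s$ from $A$. Each pair has a Poisson clock of rate one. When the clock of $e$ rings, a uniform mark in $[0,1]$ is drawn, and $A_e$ becomes $1$ exactly if the mark is below $B_e+\psi_e(sm_e(A(t)-B))$. Let $\tilde A(t)$ use the same start, clocks and marks, with the deterministic thresholds $B_e+\psi_e(sm_e(x(t)))$. Its links are independent with means $B+x(t)$.

Put $\kappa(t)=\frac r4e^{16K(t-t_*)}$. Let $\Delta(t)$ be the set of pairs that had, at some time $t'\le t$, a mark within $\kappa(t')$ of the deterministic threshold. Pairs belong to $\Delta(t)$ independently, with probability at most $\kappa(t)/(8K)$. Call $t$ good if $\Delta(t)$ has maximum degree at most $n\kappa(t)/(4K)$ and
\[
\sum_j\big|m_e^{(j)}(\tilde A(t)-B)-m_e^{(j)}(x(t))\big|\le\kappa(t)/2\qquad\text{for all }e.
\]
Each $t\le t_*$ is bad with probability $O(n^2e^{-cr^2n})$. The expected number of rings in $[0,t_*]$ that occur in a bad state is at most $n^2t_*$ times this. Suppose that there is no such ring and that $t_*$ is good. By induction over the rings, $A(t)$ and $\tilde A(t)$ differ only on $\Delta(t)$, because by~\eqref{eq:lip} their thresholds then differ by less than $\kappa(t)$. It follows that $\dev(A(t_*)-B)\le r/4+\kappa(t_*)=r/2$.

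So from every point of $\Omega$ the dynamics is in $\Omega^\circ$ at time $t_*$, except with probability $\iota=O(n^4e^{-cr^2n})$. By reversibility, the stationary flow from $\Omega\setminus\Omega^\circ$ to $\Omega^\circ$ equals the flow in the other direction. Hence $(1-\iota)\,\bar\nu_s(\Omega\setminus\Omega^\circ)\le\iota\,\bar\nu_s(\Omega^\circ)$.
\end{proof}

Call a distribution \defterm{confined} for a $K$-regular polynomial $U$ if it is $\bar\nu$ conditioned on a set $\Gamma$ with two properties. First, $\|m(x)\|\le3r/2$ on $\Gamma$. Second, with conditional probability at least $1-e^{-\sqrt n}$, every change of up to $n^{1/3}$ links leaves the graph in $\Gamma$. By Lemma~\ref{lem:trap} and~\eqref{eq:lip}, $\nu_s$ is confined for $sU$.

Every function $F$ of the links has a unique multilinear expansion $\sum_SF_Sx^S$. Put $\|F\|_a=\sum_S|F_S|a^{|S|}$.

\begin{lemma}\label{lem:mom}
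Under a confined distribution, $|\E F|\le\|F\|_r$ whenever $\deg F\le n^{1/3}$.
\end{lemma}

\begin{proof}
It suffices to treat $F=x^S$ with $S\ne\emptyset$. Condition on the links outside $S$, and suppose that all completions lie in $\Gamma$. The conditional law is then a product law tilted by $e^{U'}$, where $U'$ collects the terms of degree at least two in the variables of $S$. Under the product law $|\E x_e|\le\frac14(3r/2+K|S|/n)\le r/2$. The coefficients of $U'$ have absolute sum at most $\lambda=K|S|^2/n$. A product of $j$ terms of $U'$ involves at most $Kj$ variables. Hence under the product law
\[
\big|\E[x^Se^{U'}]\big|\le\sum_{j\ge0}\frac{\lambda^j}{j!}(r/2)^{|S|-Kj}=(1+o(1))(r/2)^{|S|},\qquad\E e^{U'}\ge e^{-\lambda}.
\]
So $|\E x^S|\le\frac32(r/2)^{|S|}+e^{-\sqrt n}\le r^{|S|}$ under the confined distribution.
\end{proof}

We also need to bound products. Let $a\in\{r,\eta\}$ and $|S'|\le K$. Then $\|x^{S'}x^S\|_a=a^{|S'|+|S|}$ if the sets are disjoint, and by~\eqref{eq:square} this norm is always at most $a^{|S|-K}$. Let $g_i$ be multilinear polynomials of degree at most $K$, and suppose that for each $f$ the terms containing $x_f$, in all the $g_i$ together, have absolute coefficient sum at most $K^2/n$. Since $K^2n^{-2/3}a^{-K}\le\eta^4$, we get
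\begin{equation}\label{eq:mult}
\sum_i\|g_iF\|_a\le\Big(\sum_i\|g_i\|_a+\eta^4\Big)\|F\|_a\qquad\text{if }\deg F\le n^{1/3}.
\end{equation}

\begin{lemma}\label{lem:exp}
Let $U$ be $K$-regular with $M\preceq3I$ and $\|b\|\le\eta^2$. For $\deg F\le J$ one can compute in time $n^{O(J)}$ a number $\mathrm{val}(F)$ such that
\[
|\E F-\mathrm{val}(F)|\le C\eta^J\|F\|_\eta
\]
under every confined distribution. The number $\mathrm{val}(F)$ is linear in $F$ and polynomial in $b$. It satisfies $|\mathrm{val}(F)|\le2\|F\|_\eta$ for all complex $F$ and all complex $b$ with $\|b\|\le\eta^2$.
\end{lemma}

\begin{proof}
Let $t_f$ be the Taylor polynomial of $\psi_f$ of order $J$, evaluated at $m_f(x)$, and put $\rho_f=t_f-D_f(Mx)_f$. All degrees below are at most $(K+1)J\le n^{1/3}$. By~\eqref{eq:mult}, multiplication by $m_f$ scales $\|\cdot\|_\eta$ by at most $2K\eta$, and multiplication by $m_f-(Mx)_f$ scales it by at most $2K\eta^2$. So multiplication by $\rho_f$ scales it by at most $C\eta^2$. This holds for complex $b$ as well.

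For $1\le|S|\le J$, let $e$ be the first element of $S$, put $S'=S\setminus\{e\}$, and define
\[
\cT x^S=\sum_{f\notin S'}G_{ef}\,\rho_f\,x^{S'}+\sum_{f\in S'}G_{ef}\,\big((I-DM)x\big)_f\,x^{S'} .
\]
By Lemma~\ref{lem:lin}, the first sum has norm at most $C\eta^{|S|+1}$, and the second at most $C(J/n)\eta^{|S|-2}$. Thus $\|\cT x^S\|_\eta\le\eta^{1/2}\|x^S\|_\eta$. Since $x=G(I-DM)x$,
\[
x^S-\cT x^S=\sum_{f\notin S'}G_{ef}\,(x_f-t_f)\,x^{S'} .
\]
Take expectations under a confined distribution. Replacing $t_f$ by $\psi_f(m_f)$ costs at most $2(3r/2)^{J+1}\le\eta^{2J}$. Given the links other than $f$, the variable $(x_f-\psi_f(m_f))x^{S'}$ has mean zero if both completions lie in $\Gamma$. This fails with probability at most $e^{-\sqrt n}\le\eta^{2J}$. So
\[
|\E x^S-\E\cT x^S|\le C\eta^{2J}\le C\eta^J\|x^S\|_\eta .
\]
Let $\cT_J$ be $\cT$ followed by deletion of the terms of degree above $J$, extended linearly with $\cT_J1=0$. By Lemma~\ref{lem:mom}, the deleted terms have expectation at most $(r/\eta)^J\|\cT x^S\|_\eta$ in absolute value. Therefore
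\[
|\E F-F_\emptyset-\E\cT_JF|\le C\eta^J\|F\|_\eta,\qquad\|\cT_JF\|_\eta\le\eta^{1/2}\|F\|_\eta .
\]
Put $\mathrm{val}(F)=\sum_{j<2J}(\cT_J^jF)_\emptyset$. Iterate the first inequality, and bound the last term $\E\cT_J^{2J}F$ by Lemma~\ref{lem:mom}. This gives the error bound. The second inequality gives the bound on $|\mathrm{val}(F)|$. The dependence on $b$ is polynomial because $G$ does not involve $b$. Only $n^{O(J)}$ monomials occur in the computation.
\end{proof}

\paragraph{Parts (a) and (b)} We have
\[
\Psi=\log\Ber_B(\Omega)+\int_0^1\E_{\nu_s}[U]\,ds .
\]
The first term is $O(\eta^J)$ by Lemma~\ref{lem:trap}. The integrand has derivative $\mathrm{Var}_{\nu_s}(U)=O(n^4)$. Replace the integral by a Riemann sum with $\lceil n^4\eta^{-J}\rceil$ points, and evaluate each term by Lemma~\ref{lem:exp} for the polynomial $sU$, with $F=U$. Since $\|U\|_\eta\le Kn^2$, the result $\tilde\Psi(b)$ has error $O(n^2\eta^J)$. This proves (a).

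The polynomial $\tilde\Psi$ is bounded by $2Kn^2$ on the complex polydisc $\|b\|\le\eta^2$. By Cauchy's estimate, its homogeneous part of degree $j$ is at most $2Kn^2\eta^{2j}$ on $\|b\|\le\eta^4$. Deleting the parts of degree above $J$ proves (b).

\paragraph{Part (c)} We sample the links one at a time in a fixed order. Draw $x$ from $\nu$, and let $\hat x$ keep the first $i$ coordinates of $x$ and be zero elsewhere. Fixing these coordinates turns $U$, up to a constant, into a $K$-regular polynomial in the others. Its linear coefficients are the $m_e(\hat x)$. Its Hessian at zero is a principal submatrix of $M+N$, where $N=\nabla^2U(\hat x)-M$.

As polynomials in $x$, these satisfy $\|m_e(\hat x)\|_r\le\eta^4+Kr$ and $\sum_f\|N_{ef}\|_r\le Kr$. Inequality~\eqref{eq:mult} applies to $m_e(\hat x)$ and to each family $(N_{ef})_f$. Using it $2J$ times, and then Lemma~\ref{lem:mom}, gives
\[
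\E\,m_e(\hat x)^{2J}\le(2Kr)^{2J},\qquad\E\tr N^{2J}\le n^2(2Kr)^{2J}.
\]
By Markov's inequality, $\|m(\hat x)\|\le\eta^2$ and $N\preceq I$ hold for all $i$, except with probability $O(n^4\eta^J)$. By Lemma~\ref{lem:trap} and Markov's inequality again, up to the same exceptional probability, $\Omega\setminus\Omega^\circ$ has conditional probability at most $e^{-\sqrt n}$ given each prefix. For such prefixes the conditional distribution is confined, and Lemma~\ref{lem:exp} with $F=x_e$ gives the probability of the next link within $O(\eta^J)$. On other prefixes the algorithm may answer arbitrarily. Coupling it step by step with the exact sequential sampler proves (c). \qed

\section*{Proof of Proposition~\ref{prop:cover}.}

Here $C$ depends only on $k$ and $R$, while $O(\cdot)$ may also depend on $\ell$ and $\Lambda$. Put $\tau=n^{-1/8}$, so that $\tau=o(\delta)$. Let $h_e=\partial_eH$, and let $P_e=\sigma(h_e(A))$ be the conditional probability of the link $e$ under $\pi$. The matrices $A$ and $P$ have zero diagonal. Flipping $A_f$ does not change $P_f$, and it changes every other $P_e$ by at most $C/n$.

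\paragraph{Typical Graphs} Call $A$ \defterm{typical} if the following quantities are all at most $\tau$ in absolute value:
\begin{enumerate}
\item[(T1)] $h_e(P+s(A-P))-h_e(P)$, for all $e$ and all $s\in[0,1]$;
\item[(T2)] $\frac1n\sum_w(A_{vw}-P_{vw})P_{uw}$, for all $u,v$;
\item[(T3)] $\frac1n\sum_{w\in W}(A_{vw}-P_{vw})$, for all choices of anchors, all classes $W$ and all $v\in V'$.
\end{enumerate}
Each such quantity $Y$ changes by $O(1/n)$ when one link is flipped. Each has the form
\[
Y=\sum_fc_f\,(A_f-P_f)+O(1/n),
\]
where $c_f$ is a function of the links other than $f$ and $\sum_f\max|c_f|=O(1)$. For (T3) this is immediate. For (T2), evaluate the coefficient $P_{uw}$ at $A_{vw}=0$. For (T1), change one coordinate at a time. The coefficient of $A_f-P_f$ is then a value of $s\,\partial_fh_e$. It is $O(\omega_{ef})$, and it moves by $O(\omega_{ef}/n)$ when $P$ is recomputed with $A_f=0$.

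Let $Y^f$ be the value of $Y$ at $A_f=0$. Then $\E[c_f(A_f-P_f)e^{\theta Y^f}]=0$. Subtracting these terms gives
\[
|\E[Ye^{\theta Y}]|=O\big((1+|\theta|)/n\big)\,\E e^{\theta Y}\qquad\text{for }|\theta|\le n .
\]
Hence $\log\E e^{\theta Y}=O(1+\theta^2/n)$, and a deviation of order $\tau$ has probability $\exp(-\Omega(n^{3/4}))$. In (T1) a bounded number of values of $s$ suffices, by polynomial interpolation. By a union bound, atypical graphs have negligible probability. Fix a typical $A$.

\paragraph{The Rows} Write $h_{uv}(P)$ as a sum over the positions of $u$ and $v$ and over the other $k-2$ nodes of the tuple. Letting those nodes range over all of $[n]$ changes the sum by at most $C/n$, and gives a symmetric expression that also makes sense for $u=v$. Let $Q_{uv}$ be $\sigma$ of this expression. The entries of $Q$ are bounded away from $0$ and $1$. By (T1), $|Q_{uv}-P_{uv}|\le C\tau$ for $u\ne v$. Substituting $Q$ for $P$ in the expression shows that each row $Q_u$ satisfies
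\begin{equation}\label{eq:fix}
\|Q_u-\sigma(\cG(Q_u))\|\le C\tau,\qquad
\cG(y)_v=\sum_{S\subseteq[k-2]}\ \mathop{\E}_{w\in[n]^{k-2}}\Big[g_S(v,w)\prod_{i\in S}y_{w_i}\Big].
\end{equation}
Here $g_S(v,w)$ is a polynomial, determined by $L$ and with bounded coefficients, in the entries $Q_{vw_i}$ and $Q_{w_iw_j}$ with $i\ne j$. With $d(u,u')=|Q_u-Q_{u'}|/\sqrt n$, it follows that
\begin{equation}\label{eq:sup}
\|Q_u-Q_{u'}\|\le C\,d(u,u')+C\tau .
\end{equation}
The vector $\cG(y)$ is the image of the bounded function $(S,w)\mapsto\prod_{i\in S}y_{w_i}$ under a linear map with bounded kernel. In the normalized $L^2$ norms this map has Hilbert--Schmidt norm at most $C$, so at most $C^2/t^2$ of its singular values exceed $t$. By~\eqref{eq:fix}, for each fixed $t>0$ and large $n$, the nodes therefore have a $t$-net for $d$ whose size $N(t)$ depends only on $t$, $k$ and $R$.

\paragraph{The Anchors} Call a partition of $V'$ \defterm{$\rho$-fine} if there is a map $c:V'\to[n]$, constant on each part, with $\frac1n\sum_{w\in V'}\|Q_w-Q_{c(w)}\|^2\le\rho^2$. We claim that for each $\rho>0$ there is an $\ell$ such that the classes are $\rho$-fine with probability at least $1/2$.

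Let $c(w)$ be the first node $u$ of a $t$-net that minimizes the average of $Q_{ua}^2-2A_{wa}Q_{ua}$ over the anchors $a$. It depends only on the class of $w$. For fixed $u$ and $w$, this average has standard deviation at most $\ell^{-1/2}$. By (T2) its mean is $d(u,w)^2-|Q_w|^2/n+O(\tau)$. So
\[
\E\,d(w,c(w))^2\le t^2+2N(t)\ell^{-1/2}+O(\tau).
\]
The claim follows from~\eqref{eq:sup} and Markov's inequality, if $t$ is small and $\ell$ is large.

Suppose the classes are $\rho$-fine. Let $g$ be a function on the nodes with $|g(w)|\le C$ and $|g(w)-g(w')|\le C\|Q_w-Q_{w'}\|$. Comparing $g(w)$ with $g(c(w))$ gives, for every vector $y$,
\begin{equation}\label{eq:fine}
\Big|\sum_{w\in V'}y_wg(w)\Big|\le C\sum_W|y(W)|+C\rho\sqrt n\,|y|,\qquad y(W)=\sum_{w\in W}y_w .
\end{equation}
In $\cG$, replace the factors $y_{w_i}$ by $y'_{w_i}$ one at a time, and apply~\eqref{eq:fine} to the sum over $w_i$. For complex $y,y'$ with $\|y\|,\|y'\|\le6$ we obtain
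\begin{equation}\label{eq:G}
\|\cG(y)-\cG(y')\|\le\frac Cn\sum_W|(y-y')(W)|+C\rho\|y-y'\|+O(1/n).
\end{equation}

\paragraph{The Hessian} Let $y\in\mathbb R^E$, extended by zeros to a symmetric matrix, and put $\Sigma=\frac1n\sum_{v,W}y_v(W)^2$. The form $y^\top\nabla^2H(Q)\,y$ is a sum of boundedly many terms
\[
n^{2-k}\sum_{v_1,\dots,v_k\ \text{distinct}}(\partial_{ij}\partial_{i'j'}L)\ y_{v_iv_j}\,y_{v_{i'}v_{j'}},\qquad j\notin\{i',j'\},
\]
with the derivative evaluated at the entries of $Q$ on the tuple. Letting $v_j$ range over all nodes changes a term by $O(|y|^2/n)$, by Cauchy--Schwarz. By~\eqref{eq:fine}, the sum over $v_j$ is at most $\zeta_{v_i}|y_{v_{i'}v_{j'}}|$, where $\zeta_v=C\sum_W|y_v(W)|+C\rho\sqrt n\,|y_v|$. Cauchy--Schwarz over the other $k-1$ nodes bounds the term by $|y|\,(\frac2n\sum_v\zeta_v^2)^{1/2}$. Hence
\[
y^\top\nabla^2H(Q)\,y\le C|y|\sqrt{q\Sigma}+\big(C\rho+O(1/n)\big)|y|^2 .
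\]
Now fix $\rho$ so that $C\rho\le1/4$ here and in~\eqref{eq:G}. This fixes $\ell$ and $q$. Take $\Lambda\ge C^2q$. Then
\begin{equation}\label{eq:hess}
y^\top\nabla^2H(Q)\,y\le|y|^2+\Lambda\Sigma .
\end{equation}

\paragraph{Admissibility} With probability at least $1/4$, the classes are $\rho$-fine and all noise terms are at most $n^{2/3}$ in absolute value. Assume this. Then all $Z_{v,W}$ lie in $[-n,2n]$, so at most $T$ types occur. This is the only use of the value of $T$. By (T3),
\begin{equation}\label{eq:ZQ}
Z_{v,W}=Q_v(W)+O(\tau n).
\end{equation}
If $u$ and $u'$ have the same type, then~\eqref{eq:fix} and~\eqref{eq:G} give $\|Q_u-Q_{u'}\|\le O(\delta)+\frac14\|Q_u-Q_{u'}\|$, so $\|Q_u-Q_{u'}\|=O(\delta)$. Since $Q$ is symmetric, some table gives $|B_e-Q_e|=O(\delta)$ for all $e\in E$. This table is drawn with probability at least $\delta^{T^2}$. Assume that it is.

On $E$, the entries of $\nabla^2H(\bar B)-\nabla^2H(Q)$ are $O(\delta\,\omega_{ef})$, since the tuples through an anchor form a fraction $O(1/n)$. So~\eqref{eq:M} and~\eqref{eq:hess} give $M\preceq(1+O(\delta))I$. In~\eqref{eq:b}, both $h_{uv}(\bar B)$ and $\logit B_{uv}$ equal $h_{uv}(P)+O(\delta)$. With~\eqref{eq:ZQ} this gives $\|b\|=O(\delta)$, also after rounding $Z$. Finally, for $x=A-B$ and $s\in[0,1]$,
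\[
m_{uv}(sx)-b_{uv}=h_{uv}(\bar B+sx)-h_{uv}(\bar B)-\tfrac{s\Lambda}{n}\big(x_u(W(v))+x_v(W(u))-2x_{uv}\big).
\]
This is $O(\delta)$ by (T1) and (T3). It is a polynomial in $s$ of bounded degree, so its coefficients are $O(\delta)$, and $\dev(x)=O(\delta)$. For small $c_0$, therefore, $\z$ is admissible and $A\in\Omega$. \qed

\section*{Proof of Theorem~\ref{thm:main}.}

Take $\eta=\eta_0$, so that $\delta$, $T$ and $p_0$ are constants. Let $J\ge K$ be the least integer with
\begin{equation}\label{eq:J}
\eta^J\le(\varepsilon p_0/n)^{10}.
\end{equation}
Then $J=O(\log(n/\varepsilon))$. If $n$ is bounded or $J>n^{1/4}$, enumerate all graphs, in time $\exp(O(J^8))$. Otherwise both propositions apply.

Give each admissible $\z$ the weight $\exp(U_\emptyset+\Psi)$. By~\eqref{eq:joint}, the total weight is an explicit multiple of $\hat\Xi=\sum_Ae^{H(A)}p(A)$. Drawing $\z$ by weight, and then $A$ from its component, gives the distribution $\hat\pi(A)=e^{H(A)}p(A)/\hat\Xi$.

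\paragraph{Summing Over Latent Values} A \defterm{scenario} consists of the graph on the anchors, the table, the types that occur, and the number of nodes of each type. There are $n^{O(1)}$ scenarios, and admissibility depends only on the scenario. By exchangeability we may fix the anchors and the assignment of types to nodes, multiply the weight by the number of such choices, and permute the nodes at random at the end.

Fix an admissible scenario. Each vector $Z_v\in\mathbb Z^q$ now ranges over a box determined by the type of $v$. By Proposition~\ref{prop:well}(b), the log-weight is within $n^3\eta^J$ of a polynomial of degree at most $J$ in $Z$. The log-weight is invariant under permutations of nodes of the same type. Averaging over these permutations, we may assume that the polynomial is invariant too. By inclusion--exclusion over coinciding indices, an invariant polynomial of degree at most $J$ is a function of the power sums
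\[
\sum_{v\text{ of type }i}\ \prod_WZ_{v,W}^{\alpha_W},\qquad i\le T,\quad\alpha\in\mathbb Z_{\ge0}^q,\quad\sum_W\alpha_W\le J .
\]
Call this list the \defterm{signature} of $Z$. It has at most $T(J+1)^q$ entries, each an integer of absolute value at most $n(2n)^J$. So there are $\exp(O(J^{q+1}\log n))$ signatures.

A dynamic program that adds one node at a time counts the arrays $Z$ with each signature. Traced backwards, it draws such an array uniformly. For each signature that occurs, evaluate the weight of one array by Proposition~\ref{prop:well}(a). The result is within a factor $\exp(3n^3\eta^J)$ of the weight of every array with that signature. This gives $\hat\Xi$ with relative error $O(n^3\eta^J)$. With Proposition~\ref{prop:well}(c), it gives a sampler for $\hat\pi$ with error $O(n^5\eta^J)$.

\paragraph{Removing the Factor $p$} Draw $A$ from $\hat\pi$ and accept it with probability $p_0/\max(p(A),p_0)$, which is at least $p_0$. The accepted graph has distribution proportional to $\pi(A)\min(p(A),p_0)$. By Proposition~\ref{prop:cover}, this is within $O(\exp(-n^{2/3}))=o(\varepsilon)$ of $\pi$. For the same reason, the overall acceptance probability is $(1-o(\varepsilon))\,p_0\,\Xi/\hat\Xi$. Estimating it by repetition gives $\Xi$.

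We estimate $p(A)$ within $\varepsilon p_0^2/n$, with failure probability at most $\varepsilon p_0/n$, by repeatedly drawing $\z$ given $A$. Each draw is tested in polynomial time. Conditioning on acceptance multiplies errors by $O(1/p_0)$, so by~\eqref{eq:J} the total error is below $\varepsilon$. The running time is
\begin{equation}\label{eq:time}
\exp\big(O(J^{q+1}\log n)\big)\cdot(\varepsilon p_0)^{-O(1)},
\end{equation}
which has the required form. \qed

\section*{Proof of Theorem~\ref{thm:poly}.}

By the concentration result quoted before the theorem, there is a sequence $\iota_n\to0$ such that, with probability at least $1-e^{-n}$ for large $n$, the graph is within cut distance $\iota_n$ of a maximizer. Call $A$ \defterm{near-optimal} if this holds and $A$ is typical.

\begin{lemma}\label{lem:cluster}
There are $T_0$ and $\alpha>0$ such that, for large $n$ and every near-optimal $A$, the rows of $Q$ can be covered by $T_0$ sets of diameter $n^{-\alpha}$ in the maximum norm.
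\end{lemma}

Given the lemma, take $\eta=n^{-a}$ with $a=\min(\alpha/5,1/(100K))$. Then $n^{-\alpha}=o(\delta)$. By~\eqref{eq:ZQ}, the nodes in one of the $T_0$ sets have at most $q2^q$ types. So the proof of Proposition~\ref{prop:cover} works for near-optimal graphs with the constant $T=T_0q2^q$, and it gives $p_0=n^{-O(1)}$. There are still $n^{O(1)}$ scenarios. For $\varepsilon=n^{-\gamma}$, condition~\eqref{eq:J} holds with a constant $J$, and the time~\eqref{eq:time} is polynomial. Expected counts follow as in Corollary~\ref{cor}.

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Suppose not. Then there is a sequence of near-optimal graphs, with $n\to\infty$, whose $j$-th member has no cover by $j$ sets of diameter $n^{-1/j}$. Pass to a subsequence that converges to a maximizer $X$. This is a block model, say with $s$ blocks of positive measure. The graphs can be labelled so that they converge to $X$ in cut norm \cite[Theorem~11.59]{lovasz}. This divides their nodes into $s$ blocks. Let $X_n$ be the corresponding block-constant matrix.

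\emph{Convergence of $Q$.} By (T2), and by (T3) with $u$ as an anchor, the entries $((A-P)^2)_{uv}$ with $u\ne v$ are $O(\tau n)$. So $A-P$ has spectral norm $o(n)$, and $Q-X_n\to0$ in cut norm. By~\eqref{eq:sup} and the existence of bounded nets, $Q$ is entrywise within any fixed error of a block-constant matrix with boundedly many blocks. For such matrices the cut norm and the normalized $L^1$ norm are comparable. Hence $Q-X_n\to0$ in $L^1$. By~\eqref{eq:sup}, the $s$ blocks form an $o(1)$-fine partition of $[n]$, and~\eqref{eq:G} holds for them with $\rho=o(1)$.

\emph{Reduction to $s$ variables.} Let $\Pi$ average a vector over each block, and identify block-constant vectors with $\C^s$. Let $\mathcal U$ be a fixed complex neighborhood of $[0,1]^s$, so small that $\|\theta\|\le2$ and $\|\mathrm{Im}\,\cG(\theta)\|\le1$ on it. By~\eqref{eq:G}, $\|\cG(\theta+y)-\cG(\theta)\|=o(1)$ uniformly for $\theta\in\mathcal U$, $\Pi y=0$ and $\|y\|<4$. So the holomorphic map
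\[
y\mapsto(I-\Pi)\,\sigma(\cG(\theta+y))
\]
is bounded by $2$ and varies by $o(1)$. By Cauchy's estimate it is a contraction on $\{\Pi y=0,\ \|y\|\le3\}$, with constant $o(1)$. Its fixed point $y_n(\theta)$ is bounded and holomorphic on $\mathcal U$, hence uniformly Lipschitz on $[0,1]^s$. Put
\[
\Phi_n(\theta)=\Pi\,\sigma\big(\cG(\theta+y_n(\theta))\big)-\theta .
\]
By~\eqref{eq:fix}, the points $\theta_u=\Pi Q_u\in[0,1]^s$ satisfy
\begin{equation}\label{eq:red}
\|Q_u-\theta_u-y_n(\theta_u)\|=O(\tau),\qquad\|\Phi_n(\theta_u)\|=O(\tau).
\end{equation}
Since $Q-X_n\to0$ in $L^1$, the maps $\Phi_n$ converge uniformly on $\mathcal U$ to $\Phi(\theta)=\sigma(g(\theta))-\theta$, where $g:\C^s\to\C^s$ is a polynomial map determined by $X$ and the limiting weights.

\emph{The zeros of $\Phi$ are isolated.} We use the theorem of \citet{ax}: if $l\ge1$ and $f_1,\dots,f_l\in t\,\C[[t]]$ are linearly independent over $\mathbb Q$, then $\C(f_1,\dots,f_l,e^{f_1},\dots,e^{f_l})$ has transcendence degree at least $l+1$ over $\C$.

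A non-isolated zero lies on a nonconstant holomorphic curve $\theta(t)$ of zeros. Put $f_i(t)=g_i(\theta(t))-g_i(\theta(0))$. Since $\theta_i=\sigma(g_i(\theta))$, the $f_i$ are not all zero, and $\theta_i\in\C(e^{f_i})$. As $g$ is polynomial, every $f_i$ lies in $\C(e^{f_1},\dots,e^{f_s})$. If $l$ is the dimension of the $\mathbb Q$-span of the $f_i$, this field has transcendence degree at most $l$. Ax's theorem, applied to a basis chosen among the $f_i$, gives a contradiction.

\emph{Clustering.} So $\Phi$ has finitely many zeros in $[0,1]^s$, and each $\theta_u$ is within $o(1)$ of one of them. Take such a zero, of multiplicity $l$, and a small closed ball around it that contains no other zero. We use Rouch\'e's theorem and the theory of finite holomorphic maps~\cite{chirka}. They show that for large $n$, and for $w$ in a fixed neighborhood of $0$, the equation $\Phi_n(\theta)=w$ has exactly $l$ solutions in the ball, counted with multiplicity, and that symmetric polynomials in these solutions are holomorphic in $w$.

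Consider the monic polynomial whose roots are the $i$-th coordinates of the solutions. Its coefficients are bounded and holomorphic in $w$, so they are Lipschitz near $0$, uniformly in $n$. By~\eqref{eq:red}, the $i$-th coordinate of each $\theta_u$ in the ball is within $O(\tau^{1/l})$ of one of the $l$ roots for $w=0$. Hence the points $\theta_u$ are covered by boundedly many sets of diameter $n^{-\alpha}$, for some $\alpha>0$. By~\eqref{eq:red}, so are the rows $Q_u$, after decreasing $\alpha$. This contradicts the choice of the sequence.
\end{proof}

\end{document}
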